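# Girsanov transformations of time-inconsistent scalar control problems: rigidity and density of equilibrium policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recursive stochastic control problem, a part $g$ of the drift can be moved from the state equation to the driver without changing the cost of any feedback policy. We ask what this does to the equilibrium policies of Mastrogiacomo and Tarsia, which are defined by open-loop spike variations. We consider a scalar state with additive noise, a control in a compact interval that enters the drift affinely, and regular Bolza costs that depend on the initial time and are strongly convex in the control. For each smooth compactly supported $g(s,x)$ there is a unique equilibrium policy. Under a non-degeneracy condition, which holds for every real-analytic discount function, we determine the closure of these policies in $L^1_{\rm loc}$. It consists of all policies that agree with the closed-loop equilibrium after an explicitly defined time $t^*$. Before $t^*$ no restriction survives. In a consumption problem with hyperbolic discounting and a non-homothetic bequest, $t^*$ equals the horizon, so every admissible consumption rule is a limit of equilibria of equivalent problems.

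*Keywords:* equilibrium policy, Girsanov transformation, multiplicative control, recursive stochastic control, time-inconsistency.

*2020 MSC:* 60H30, 91A23, 93B05, 93E20.

## Introduction

This paper studies how the equilibrium of a time-inconsistent recursive control problem depends on the way the problem is written. Following Strotz (1955), one regards the decision maker at each time $t$ as a separate player, called self $t$. Mastrogiacomo and Tarsia (2023) let the cost of self $t$ solve a backward stochastic differential equation (BSDE). They call a feedback map an equilibrium policy if no self gains from a spike variation of the control process that it generates. Building on Hu (2017), they characterize such policies by a maximum principle.

Their driver may depend on the variable $z$, and in their portfolio problem it is linear in $z$. Such a term is a change of probability measure. If we subtract $g(s,x)$ from the drift and add $g(s,x)z$ to the driver, every feedback policy keeps its cost, for every self. It is therefore natural to ask: *which policies are equilibria of some such representation of a given problem?*

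If the whole drift is moved, the state is a Brownian motion, and freezing the control process means freezing the feedback. This gives the closed-loop notion of Ekeland and Pirvu (2008), Yong (2012) and Björk et al. (2017), studied in weak formulation by Hernández and Possamaï (2020). If nothing is moved, one has the open-loop notion of Hu et al. (2012); see also Alia (2020) and Hamaguchi (2021a,b). One might expect the other representations to interpolate between these two equilibria. We show instead that, in our setting, they fill the whole space of policies up to the last time at which the selves are in conflict.

The closest earlier work concerns changes of the control variable. He and Zhou (2021, Section 4) point out that open-loop equilibria depend on that variable, while closed-loop equilibria do not. For linear-quadratic problems, Wang (2018) treats the two notions in a unified way, and Ni et al. (2018) introduce mixed equilibria that contain both. The theme is related to informational non-uniqueness in differential games (Başar, 1977). Here the control variable is never changed, $g$ does not depend on the control, and each representation has exactly one equilibrium. We know of no earlier description of the resulting set of equilibria.

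Our method treats $g_x$ as a multiplicative control acting on the difference between the adjoint process and the gradient of the cost. The idea of alternating fast multiplications with free diffusion comes from the controllability theory of heat equations; see Cannarsa et al. (2017) and Duca et al. (2024). In that theory new changes of sign cannot be created. We must steer a continuum of equations, one for each self, with a single control, and we need arbitrarily many changes of sign. The main step produces them from the coupling between the selves.

Our results, for the scalar problems of Assumption 1, are the following.

- Each representation has a unique equilibrium policy, on any finite horizon (Proposition 1).
- After the last conflict time $t^*$, all these policies equal the closed-loop equilibrium (Proposition 2).
- Under the non-degeneracy Assumption 2, they are dense among all policies before $t^*$. This remains true if $g$ must vanish outside a set of times of arbitrarily small measure (Theorem 1).
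- Assumption 2 holds for analytic discount functions. For hyperbolic discounting, a condition on the terminal data gives $t^*=T$ (Theorem 2 and Corollary 2).

Sections 1 and 2 fix the notation and the problem. Section 3 constructs the equilibria, and Section 4 contains the characterization, whose key lemma is proved in Appendix A. Section 5 treats discounting and consumption. Section 6 lists what remains open.

## 1. Notation

Fix a horizon $T\in\,]0,\infty[$, an interval $U=[u_-,u_+]$ with $u_-<u_+$, and a one-dimensional Brownian motion $W$ with its completed filtration.

- An *admissible control* is a progressively measurable $U$-valued process. A *policy* is a Borel map $\Pi:[0,T]\times\mathbb R\to U$.
- $\mathcal G:=C_c^\infty(]0,T[\times\mathbb R)$.
- Omitted variables are free: $\psi(s)$ is the function $(x,t)\mapsto\psi(s,x;t)$, and $\psi(s,x)$ is a function of $t$. The symbol $\|\cdot\|$ denotes the essential supremum over the free variables.
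- $C$ and the constants in $O(\cdot)$ depend only on the data of Assumption 1, unless stated otherwise.
- $S_\tau\psi(x):=\mathbf E\,\psi(x+W(\tau))$. For bounded $\psi$, the function $\partial_xS_\tau\psi$ has supremum at most $\tau^{-1/2}\|\psi\|$ and $\frac12$-Hölder seminorm at most $C\tau^{-3/4}\|\psi\|$.

**Remark 1.** All parabolic equations below are linear once the policy is fixed. They have principal part $\partial_s+\frac12\partial_x^2$ and bounded measurable lower-order coefficients. A solution means the unique continuous solution of at most linear growth that lies in $W^{1,2}_{k,\rm loc}$ for all $k<\infty$. The Duhamel, Feynman–Kac and Itô formulas hold for it; see Ladyzhenskaya et al. (1968) and Krylov (1980).

## 2. Problem formulation

Fix continuous real functions $b(s,x,u)$, $\ell(s,x,u;t)$ and $h(x;t)$, where $s,t\in[0,T]$, $x\in\mathbb R$ and $u\in U$. Only the values with $t\le s$ affect the problem. If $\ell$ is given only for these, we extend it by replacing $t$ with $t\wedge s$.

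**Assumption 1.** The functions $b,b_x,b_u,\ell_x,\ell_u,h_x$ exist, are bounded, and are Lipschitz in all their variables. The drift $b$ is affine in $u$, and $b_u$ never vanishes. The derivative $\ell_{uu}$ exists, is continuous, and is bounded below by a positive constant.

**Definition 1 (Representation).** For $g\in\mathcal G$, the problem $\mathcal P^g$ is given, for $t\in[0,T[$, $x\in\mathbb R$ and an admissible control $u(\cdot)$, by
$$
\begin{cases}
dX(s)=[b(s,X(s),u(s))-g(s,X(s))]\,ds+dW(s),\\
dY(s;t)=-[\ell(s,X(s),u(s);t)+g(s,X(s))Z(s;t)]\,ds+Z(s;t)\,dW(s),\\
X(t)=x,\qquad Y(T;t)=h(X(T);t).
\end{cases}\tag{1}
$$
Its cost functional is $J^g(u(\cdot);t,x):=\mathbf E\,Y(t;t)$.

For a policy $\Pi$, the state equation with $u(s)=\Pi(s,X(s))$ has a unique strong solution $\bar X$, because its drift is bounded (Zvonkin, 1974). Set $\bar u(s):=\Pi(s,\bar X(s))$. Let $v(s,x;t)$ solve
$$
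v_s+\tfrac12v_{xx}+b(s,x,\Pi)v_x+\ell(s,x,\Pi;t)=0,\qquad v(T,x;t)=h(x;t),\tag{2}
$$
and put $\zeta:=v_x$.

**Remark 2.** By Itô's formula, the corresponding solution of the BSDE is $\bar Y(s;t)=v(s,\bar X(s);t)$ and $\bar Z(s;t)=\zeta(s,\bar X(s);t)$. Hence
$$J^g(\bar u(\cdot);t,x)=v(t,x;t)\qquad\text{for every }g\in\mathcal G.$$
In this sense all the $\mathcal P^g$ describe the same problem.

The next definition is that of Mastrogiacomo and Tarsia (2023), applied to (1).

**Definition 2 (Equilibrium policy).** A policy $\Pi$ is an equilibrium policy of $\mathcal P^g$ if, for all $t\in[0,T[$, $x\in\mathbb R$ and admissible $u(\cdot)$,
$$
\liminf_{\varepsilon\downarrow0}\frac{J^g(\bar u^\varepsilon(\cdot);t,x)-J^g(\bar u(\cdot);t,x)}{\varepsilon}\ge0,
\qquad \bar u^\varepsilon:=\bar u+(u-\bar u)\mathbf 1_{[t,t+\varepsilon]} .
$$

**Definition 3 (Hamiltonian).** We set
$$
H(s,x,u,p;t):=p\,b(s,x,u)+\ell(s,x,u;t),\qquad
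\mathcal U(s,x,p):=\operatorname*{arg\,min}_{u\in U}H(s,x,u,p;s).
$$

By strong convexity, $\mathcal U$ is uniformly Lipschitz in $p$, and it is Lipschitz in $(s,x)$ for bounded $p$. Where its value is interior to $U$, it has the continuous derivative $\mathcal U_p=-b_u/\ell_{uu}\ne0$.

**Problem 1.** Find necessary and sufficient conditions for a policy to be a limit, in $L^1_{\rm loc}([0,T]\times\mathbb R)$, of equilibrium policies of problems $\mathcal P^g$.

## 3. Some preliminary results

Given two policies $\Pi$ and $\Pi'$, we mark the objects associated with the second by a prime, and we write $d(r):=\|\Pi(r)-\Pi'(r)\|$. Duhamel's formula for (2) gives, for $s\le s'$,
$$
\zeta(s)=S_{s'-s}\zeta(s')+\int_s^{s'}\partial_xS_{r-s}\big[H(r,\cdot,\Pi,\zeta;t)\big]\,dr.\tag{3}
$$

**Lemma 1.** *Uniformly over all policies, $\|\zeta\|\le C$ and*
$$
|\zeta(s,x;t)-\zeta(s',x';t')|\le C\big(|s-s'|^{1/4}+|x-x'|^{1/2}+|t-t'|\big),\tag{4}
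$$
$$
\|\zeta(s)-\zeta'(s)\|^3\le C\int_s^Td(r)^3\,dr.\tag{5}
$$

*Proof.* Write $H=\ell(r,\cdot,u_-;t)+\tilde H$. The first term contributes $\int S_{r-s}\ell_x(r,\cdot,u_-;t)\,dr$ to (3), which is bounded and Lipschitz in $(x,t)$. The second satisfies $|\tilde H|\le C(1+|\zeta|)$. Hölder's inequality gives
$$\Big(\int_s^T(r-s)^{-1/2}f(r)\,dr\Big)^3\le C\int_s^Tf(r)^3dr\qquad(f\ge0).$$
So (3), with $s'=T$, can be solved by iteration among bounded functions, and Gronwall's lemma gives $\|\zeta\|\le C$. The same argument applied to differences gives (5) and the Lipschitz bound in $t$. The Hölder bound in $x$ holds because $\tau^{-3/4}$ is integrable. The bound in $s$ then follows from (3). ∎

Fix a policy and $(s,x)$, and let $B(r):=x+W(r)-W(s)$. With the coefficients evaluated at $(\rho,B(\rho),\Pi(\rho,B(\rho)))$, define
$$
M_r:=\exp\Big\{\int_s^rb\,dW+\int_s^r\big(b_x-\tfrac12b^2\big)d\rho\Big\},\qquad
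Q_{s,r}\psi(x):=\mathbf E\big[M_r\psi(B(r))\big].
$$
Thus $Q$ is the positive propagator of $\partial_s+\frac12\partial_x^2+b\,\partial_x+b_x$. With $\tau=r-s$ and any real $k$, boundedness of the coefficients gives
$$
\begin{gathered}
\mathbf EM_r^k\le e^{C_k\tau},\qquad \mathbf E|M_r-1|^2\le C\tau,\qquad |\mathbf EM_r-1|\le C\tau,\\
\big(\mathbf E|M_r-M'_r|\big)^2\le C\,\mathbf E\int_s^r|\Pi-\Pi'|^2(\rho,B(\rho))\,d\rho .
\end{gathered}\tag{6}
$$
The last bound uses $|M-M'|\le(M+M')|\log M-\log M'|$. From (6) and Duhamel's formula, respectively,
$$
\|(Q_{s,r}-S_\tau)\psi\|\le C\tau^{1/2}\|\psi\|,\qquad \|\partial_xQ_{s,r}\psi\|\le C\tau^{-1/2}\|\psi\|.\tag{7}
$$

**Definition 4 (Adjoint field and wedge).** Given $\Pi$ and $g$, let $\theta(s,x;t)$ solve
$$
\theta_s+\tfrac12\theta_{xx}+b\,\theta_x+b_x\theta+\ell_x=g_x(\theta-\zeta),\qquad\theta(T,x;t)=h_x(x;t),\tag{8}
$$
with the coefficients evaluated at $u=\Pi(s,x)$. We call $w:=\theta-\zeta$ the *wedge*.

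The function $\theta$ is bounded and continuous, and $\theta_x$ is bounded because $h_x$ is Lipschitz. With $\Lambda_r:=\exp\{-\int_s^rg_x(\rho,B(\rho))\,d\rho\}$, the Feynman–Kac formula reads
$$
\theta(s,x;t)=\mathbf E\Big[M_T\Lambda_Th_x(B(T);t)+\int_s^TM_r\Lambda_r\,\ell_x\,dr-\int_{[s,T]}M_r\,\zeta(r,B(r);t)\,d\Lambda_r\Big].\tag{9}
$$
The measure $|d\Lambda|$ is dominated by a deterministic finite measure. Hence (5) and (6) give
$$
\|\theta(s)-\theta'(s)\|^3\le C_g\int_s^Td(r)^3\,dr.\tag{10}
$$

The $x$-derivative of the driver in (1) is unbounded in $z$, a case that Mastrogiacomo and Tarsia exclude. We therefore prove directly the form of their maximum principle that we need.

**Proposition 1.** *Suppose Assumption 1 holds and let $g\in\mathcal G$. A policy is an equilibrium policy of $\mathcal P^g$ if and only if*
$$
\Pi(s,x)=\mathcal U(s,x,\theta(s,x;s))\quad\text{a.e.}\tag{11}
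$$
*Up to null sets there is exactly one such policy. It has a continuous version, denoted by $\Pi^g$.*

*Proof.* Let $\hat\Pi$ be the right-hand side of (11), which is continuous. By (10), some iterate of $\Pi\mapsto\hat\Pi$ is a contraction in $L^\infty$. So (11) has a unique solution, and the same holds on every strip $[s,T]\times\mathbb R$.

Now fix any policy, a pair $(t,x)$ and an admissible $u(\cdot)$. In the rest of this proof constants may depend on $g$. Put $p(s)=\theta(s,\bar X(s);t)$ and $q(s)=\theta_x(s,\bar X(s);t)$. By (8), these bounded processes solve the first-order adjoint equation
$$dp=-\big[(b_x-g_x)p+gq+\ell_x+g_x\bar Z\big]ds+q\,dW .$$
Let $E=[t,t+\varepsilon]$, and let $(X^\varepsilon,Y^\varepsilon,Z^\varepsilon)$ correspond to $\bar u^\varepsilon$. Write $\delta b$ and $\delta H$ for the increments of $b$ and $H$ along $(\bar X,p)$ when $\bar u$ is replaced by $u$. The process $\Delta=X^\varepsilon-\bar X$ is absolutely continuous, is $O(\varepsilon)$ pathwise, and satisfies
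$$\dot\Delta=(b_x-g_x)\Delta+\delta b\,\mathbf 1_E+O(\varepsilon^2+\varepsilon\mathbf 1_E).$$

Set $\hat Y=Y^\varepsilon-\bar Y-p\Delta$ and $\hat Z=Z^\varepsilon-\bar Z-q\Delta$. Since $p$, $q$ and $\bar Z$ are bounded, Itô's formula gives $\hat Y(T)=O(\varepsilon^2)$ and
$$d\hat Y=-\big[\delta H\,\mathbf 1_E+g(s,X^\varepsilon)\hat Z+O(\varepsilon^2+\varepsilon\mathbf 1_E)\big]ds+\hat Z\,dW .$$
We solve this linear BSDE by its stochastic exponential (El Karoui et al., 1997), which is $1+O(\sqrt\varepsilon)$ in $L^1$ at times in $E$. With $H^{t,x}(u):=H(t,x,u,\theta(t,x;t);t)$, continuity of $\theta$ yields
$$
J^g(\bar u^\varepsilon;t,x)-J^g(\bar u;t,x)=\mathbf E\int_t^{t+\varepsilon}\big[H^{t,x}(u(s))-H^{t,x}(\bar u(s))\big]ds+o(\varepsilon).\tag{12}
$$

Suppose (11) holds. Since $\bar X(s)$ has a density for $s>t$, we may replace $\bar u(s)$ in (12) by $\hat\Pi(s,\bar X(s))$. As $s\downarrow t$, this tends to the minimizer $\hat\Pi(t,x)$ of $H^{t,x}$. So $\Pi$ is an equilibrium policy.

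Conversely, let $\Pi$ be an equilibrium policy and take $u\equiv\hat\Pi(t,x)$. Strong convexity and (12) give
$$\frac1\varepsilon\,\mathbf E\int_t^{t+\varepsilon}|\Pi(s,\bar X(s))-\hat\Pi(t,x)|^2ds\to0 .$$
By Girsanov's theorem and the Cauchy–Schwarz inequality, the same holds with $\bar X$ replaced by a Brownian motion started at $(t,x)$. Hence the mean of $|\Pi-\hat\Pi(t,x)|^2$ over $[t+\frac\varepsilon2,t+\varepsilon]\times[x-\sqrt\varepsilon,x+\sqrt\varepsilon]$ tends to zero, for every $(t,x)$. Lebesgue's differentiation theorem for parabolic rectangles gives (11). ∎

By (5), the same fixed-point argument gives a unique continuous policy $\Pi^c$ such that
$$\Pi^c(s,x)=\mathcal U(s,x,\zeta^c(s,x;s)),$$
where $\zeta^c$ is associated with $\Pi^c$. This is the equilibrium HJB system of Yong (2012) and Björk et al. (2017), and we call $\Pi^c$ the *closed-loop equilibrium*. We set
$$
D(s,x;t):=H_u\big(s,x,\Pi^c(s,x),\zeta^c(s,x;t);t\big).\tag{13}
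$$
It is the marginal cost to self $t$ of the action taken at $(s,x)$.

**Lemma 2.** *The functions $\zeta^c$ and $\Pi^c$ are uniformly Lipschitz in $x$. For every $t$, with the coefficients evaluated at $\Pi^c$,*
$$
\zeta^c_s+\tfrac12\zeta^c_{xx}+b\,\zeta^c_x+b_x\zeta^c+\ell_x=-\Pi^c_x\,D\quad\text{a.e.}\tag{14}
$$

*Proof.* Let $f(r)$ be the supremum of $|\zeta^c(r,x+e;t)-\zeta^c(r,x;t)|$ over $(x,t)$. The corresponding increment of $H(r,\cdot,\Pi^c,\zeta^c;t)$ is at most $C(|e|+f(r))$. Formula (3) and Gronwall's lemma give $f\le C|e|$. We may therefore move $\partial_x$ inside the semigroup in (3), and the chain rule gives (14). ∎

Equation (8) shows that a large $g_x$, acting for a short time, multiplies the wedge by a positive function of $x$. It is convenient to allow such multiplications exactly.

**Definition 5 (Programme).** A *programme* is a finite family of *impulses* $(r_i,m_i)$. The times $r_i\in\,]0,T[$ are distinct, and each $\log m_i$ is a bounded continuous function of $x$.

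Given a policy, define $\theta$ backwards from $\theta(T)=h_x$ by
$$
\theta(s)=Q_{s,s'}\theta(s')+\int_s^{s'}Q_{s,r}\ell_x\,dr\qquad\text{if $[s,s'[$ contains no }r_i,\tag{15}
$$
and by $w(r_i)=m_i\,w(r_i+)$, where again $w=\theta-\zeta$. The *policy of the programme* is the solution of (11) for this $\theta$.

Formula (9) remains valid, with $\Lambda_{s-}=1$ and $\Lambda_r=\prod_{s\le r_i\le r}m_i(B(r_i))$. Hence so does (10), and the policy of a programme exists and is unique. Its restriction to $]s,T]\times\mathbb R$ depends only on the impulses in $]s,T[$.

**Lemma 3.** *Let $\Pi$ be the policy of a programme. There are $g^k\in\mathcal G$, vanishing outside sets of times whose measure tends to zero, such that $\Pi^{g^k}\to\Pi$ in $L^1_{\rm loc}$.*

*Proof.* Choose $\gamma_i^k\in C_c^\infty(\mathbb R)$ with $(\gamma_i^k)'\to-\log m_i$ boundedly and locally uniformly. Let $\varrho_k$ be mollifiers supported in $[-1/k,1/k]$, and set
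$$g^k(s,x):=\sum_i\varrho_k(s-r_i)\gamma^k_i(x).$$
The measures $|d\Lambda^k|$ are dominated by deterministic measures of uniformly bounded mass. By (9) and Lemma 1, the $\theta^k$ are therefore uniformly bounded and uniformly Lipschitz in $t$. Away from the times $r_i$ they satisfy (15) for large $k$. By (7), they are equicontinuous for $s$ in compact subsets of $[0,T[\,\setminus\{r_i\}$.

Every subsequence thus has a further subsequence along which $\Pi^{g^k}$ converges off finitely many times to a policy $\tilde\Pi$, and $\zeta^k$ converges locally uniformly. By (3), the limit of $\zeta^k$ is the field associated with $\tilde\Pi$. By (6), $M^k_r$ converges in $L^1$, uniformly in $r$. For $s\notin\{r_i\}$, we also have $d\Lambda^k\to d\Lambda$ weakly, almost surely.

We can therefore pass to the limit in (9) and (11). Uniqueness gives $\tilde\Pi=\Pi$ a.e. ∎

## 4. Limits of equilibrium policies: necessary and sufficient conditions

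**Definition 6 (Conflict point, last conflict time).** A point $(s,x)\in\,]0,T[\times\mathbb R$ is a *conflict point* if $\Pi^c_x(s,x)$ exists and is nonzero, and $D(s,x;t)\ne0$ for some $t\in[0,s]$. The *last conflict time* is
$$t^*:=\sup\{s:\ (s,x)\text{ is a conflict point for some }x\},$$
with $t^*:=0$ if there is no conflict point.

At a conflict point, the action responds to the state and some earlier self would like to change it. The value $\Pi^c(s,x)$ is then interior to $U$, so $D(s,x;s)=0$.

**Assumption 2.** At every conflict point $(s,x)$, we have $D(s,x;t)\ne0$ for a.e. $t\in[0,s]$.

The main work is in the following lemma, proved in Appendix A.

**Lemma 4.** *Suppose Assumption 1 holds. Let $(s_0,x_0)$ be a conflict point with $D(s_0,x_0;t)\neq0$ for a.e. $t\in[0,s_0]$. For every continuous policy $\Pi_*$ and all $R,\varepsilon>0$, there is a programme whose policy $\Pi$ satisfies*
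$$\int_0^{s_0}\!\!\int_{-R}^R|\Pi-\Pi_*|\,dx\,ds<\varepsilon .$$

**Proposition 2 (Necessary condition).** *Under Assumption 1, $\Pi^g=\Pi^c$ on $[t^*,T]\times\mathbb R$ for every $g\in\mathcal G$.*

*Proof.* Let $t\ge t^*$. There is no conflict point after time $t$, so the right-hand side of (14) vanishes a.e. on $[t,T]\times\mathbb R$. On this strip $\theta(\cdot\,;t)=\zeta^c(\cdot\,;t)$ therefore solves (8) for the policy $\Pi^c$, whatever $g$ is. In particular, $\theta(t,x;t)=\zeta^c(t,x;t)$. Thus $\Pi^c$ solves (11) on $[t^*,T]\times\mathbb R$, where the solution is unique. ∎

We can now answer Problem 1.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For a policy $\Pi$, the following are equivalent.*

1. *There are $g^k\in\mathcal G$ with $\Pi^{g^k}\to\Pi$ in $L^1_{\rm loc}$.*
2. *There are such $g^k$ which, in addition, vanish outside sets of times whose measure tends to zero.*
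3. *$\Pi=\Pi^c$ a.e. on $[t^*,T]\times\mathbb R$.*

*Proof.* Clearly 2 implies 1, and 1 implies 3 by Proposition 2.

Assume 3. If $t^*=0$, take $g^k=0$. Otherwise fix $R,\varepsilon>0$. Choose a conflict point with $t^*-s_0<\varepsilon/R$, and a continuous policy $\Pi_*$ within $\varepsilon$ of $\Pi$ in $L^1([0,T]\times[-R,R])$.

Lemmas 4 and 3 give $g\in\mathcal G$, vanishing outside a set of times of measure less than $\varepsilon$, such that $\Pi^g$ is within $2\varepsilon$ of $\Pi_*$ in $L^1([0,s_0]\times[-R,R])$. After $t^*$ we have $\Pi^g=\Pi^c=\Pi$ a.e. So the distance between $\Pi^g$ and $\Pi$ in $L^1([0,T]\times[-R,R])$ is at most $C\varepsilon$. Taking $R=k$ and $\varepsilon=1/k$ gives 2. ∎

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

1. *The policy $\Pi^g$ is independent of $g$ if and only if there is no conflict point. In that case it equals $\Pi^c$.*
2. *If $t^*=T$, then for every policy $\Pi$ there are $g^k\in\mathcal G$ whose equilibrium costs converge to the cost of $\Pi$ at every $(t,x)$.*

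*Proof.* The first statement follows from Proposition 2 and Theorem 1. For the second, write $v(s,x;t)=\mathbf E[M_Th(B(T);t)+\int_s^TM_r\ell\,dr]$. By (6), this expression is continuous under $L^1_{\rm loc}$ convergence of policies. ∎

**Remark 3.** When $t^*=T$, the cost of the unique equilibrium can thus be brought arbitrarily close to the best or the worst cost that a feedback policy can give. The functions $g$ used for this may be very large, and we claim no bound on them.

## 5. Application to discounting and consumption

Let $\hslash$ be a positive $C^1$ discount function on $[0,T]$ with $\hslash(0)=1$. Consider costs of the form
$$
\ell(s,x,u;t)=\hslash\big((s-t)^+\big)\,\ell^0(s,x,u),\qquad h(x;t)=\hslash(T-t)\,h^0(x).\tag{16}
$$
The terminal policy $\Pi^c(T,x)=\mathcal U(T,x,h^0_x(x))$ can be read directly from the data.

**Theorem 2.** *Suppose Assumption 1 holds with costs of the form (16).*

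1. *If $\hslash$ is real-analytic on $]0,T[$, then Assumption 2 holds.*
2. *If $\hslash$ is exponential, then $t^*=0$.*
3. *Let $\hslash(\tau)=(1+K\tau)^{-\lambda}$ with $K,\lambda>0$. Suppose there is a compact interval on which $\Pi^c(T,\cdot)$ is not constant and $\ell^0_u(T,\cdot,\Pi^c(T,\cdot))$ does not vanish. Then $t^*=T$, and $\{\Pi^g:g\in\mathcal G\}$ is dense in $L^1_{\rm loc}$ among all policies.*

*Proof.* Fix $s\in\,]0,T[$. Let $\xi^x$ be the diffusion with drift $b(r,\cdot,\Pi^c(r,\cdot))$ and unit volatility, started at $(s,x)$. For $t\le s$,
$$v^c(s,x;t)=\int_s^T\hslash(r-t)\,\mathbf E\,\ell^0\big(r,\xi^x_r,\Pi^c(r,\xi^x_r)\big)\,dr+\hslash(T-t)\,\mathbf E\,h^0(\xi^x_T).$$
By Lemma 2, both expectations are Lipschitz in $x$, uniformly in $r$. Take a weak-$*$ limit point of their difference quotients and use (13). This gives
$$
D(s,x;t)=\int_{[s,T]}\hslash(r-t)\,\mu_{s,x}(dr),\qquad t\in[0,s].\tag{17}
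$$
Here $\mu_{s,x}$ is a finite signed measure that does not depend on $t$, and its atom at $s$ is $\ell^0_u(s,x,\Pi^c(s,x))$.

If $\hslash$ is analytic, then (17) is analytic on $]0,s[$ and continuous on $[0,s]$, which proves 1. If $\hslash$ is exponential, then $D(s,x;t)=\hslash(s-t)D(s,x;s)$. This vanishes wherever $\Pi^c$ is interior, which proves 2.

In case 3, $\hslash(\tau)=\int_0^\infty e^{-\rho\tau}\Gamma(\rho)\,d\rho$ for a gamma density $\Gamma$. Hence $D(s,x;s-\tau)$ is the Laplace transform, at $\tau$, of the function
$$\rho\mapsto\Gamma(\rho)\int_{[s,T]} e^{-\rho(r-s)}\mu_{s,x}(dr).$$
If $D(s,x;\cdot)$ vanishes on $[0,s]$, this function vanishes identically. Dividing by $\Gamma(\rho)$ and letting $\rho\to\infty$ shows that $\ell^0_u(s,x,\Pi^c(s,x))=0$.

By continuity, the hypothesis of 3 persists on the same interval when $T$ is replaced by any nearby $s$. A non-constant Lipschitz function has a nonzero derivative somewhere. So there is a conflict point at each such $s$, and $t^*=T$. Density follows from statement 1 and Theorem 1. ∎

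Consider now an investor who keeps a fixed portfolio mix, with mean return $\mu_0$ and volatility $\sigma_0>0$. She consumes at a rate equal to a proportion $c\in U=[c_-,c_+]$ of her wealth $V$, where $0<c_-<c_+$ and $c_+>1$. Her utility is $\log(cV)$ from consumption and $\log(A+V(T))$ from the bequest, with $A\ge0$. She discounts by $\hslash(\tau)=1/(1+K\tau)$, with $K\ge0$.

In the variable $x=\sigma_0^{-1}\log V$, the data are
$$
b=\frac{\mu_0-\frac12\sigma_0^2-c}{\sigma_0},\qquad \ell^0=-\log c-\sigma_0x,\qquad h^0=-\log(A+e^{\sigma_0x}),
$$
and Assumption 1 holds.

**Corollary 2.** *In this consumption problem, if $A=0$ or $K=0$, all representations have the same equilibrium policy. If $A>0$ and $K>0$, every measurable $U$-valued consumption rule is an $L^1_{\rm loc}$ limit of equilibrium policies.*

*Proof.* The case $K=0$ is statement 2 of Theorem 2. If $A=0$, direct substitution shows that $\Pi^c(s,x)$ is the projection onto $U$ of
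$$\Big[\hslash(T-s)+\int_0^{T-s}\hslash(\tau)\,d\tau\Big]^{-1}.$$
This does not depend on $x$, so there is no conflict point. If $A,K>0$, then $\Pi^c(T,x)$ is the projection of $1+Ae^{-\sigma_0x}$, which is not constant. Since $\ell^0_u=-1/c\neq0$, statement 3 of Theorem 2 applies. ∎

**Remark 4.** Mastrogiacomo and Tarsia solve their portfolio problem under an assumption that makes $Y(s;t)$, divided by the discount factor, independent of $t$. All selves then rank continuations in the same way. This explains why their adjoint process is a discounted gradient of a value function, so that no wedge appears there.

## 6. Conclusions

For the problems considered here, the equilibrium policy is unique in each representation, but it need not be determined by the costs of the feedback policies. After the last conflict time it equals the closed-loop equilibrium. Before that time, under Assumption 2, it can approximate any policy. A model that uses this notion of equilibrium must therefore specify which Brownian motion the later controls are frozen against.

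We have not treated controlled volatility, several state variables, or drivers that are nonlinear in $(y,z)$. The proof in Appendix A uses the fact that all selves share one propagator $Q$, which fails for general drivers. The closure without Assumption 2, and the size of $g$ needed for a given accuracy, also remain to be determined.

## Appendix A. A proof of Lemma 4

Programmes are built backwards in time. To *continue* a programme from time $s$ is to add impulses at times at most $s$. Two impulses at the same time are merged by multiplication. A continuation changes neither the policy after $s$ nor $\zeta(s)$.

A *profile* is an element of $C([0,T])$, seen as a function of $t$. A programme *carries* the list of profiles $(\omega_1,\dots,\omega_n)$ at time $s$ if there are points $x_1<\dots<x_n$ such that each $w(s,x_j)$ is a positive multiple of $\omega_j$. The map $x\mapsto w(s,x)$ is bounded and continuous with values in $C([0,T])$.

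We first show that profiles can be moved and stored. We then manufacture profiles of alternating signs, and finally use them to follow $\Pi_*$.

### A.1. Evolution between impulses

Write $\bar w(r,y):=w(r,y;r)$ and $\Pi^\circ(r,y):=\mathcal U(r,y,\zeta(r,y;r))$. The policy of the programme is then
$$\Pi(r,y)=\mathcal U\big(r,y,\zeta(r,y;r)+\bar w(r,y)\big).$$
Define
$$F(r,y;t):=H(r,y,\Pi,\zeta(r,y;t);t)-H(r,y,\Pi^\circ,\zeta(r,y;t);t),$$
so that $|F|\le C$. If $[s,s'[$ contains no impulse and $\tau=s'-s$, we claim that
$$
w(s)=Q_{s,s'}w(s')-\int_s^{s'}\partial_xS_{r-s}F(r)\,dr+O(\tau^{3/4}).\tag{A.1}
$$
In particular,
$$
w(s)=Q_{s,s'}w(s')+O(\tau^{1/2}).\tag{A.2}
$$
The constants depend neither on the programme nor on the size of $w$.

Indeed, (15) gives $\theta(s)=Q_{s,s'}\theta(s')+O(\tau)$. By (4) and (6),
$$(Q_{s,s'}-S_\tau)\zeta(s')(x)=\mathbf E\big[(M_{s'}-1)(\zeta(s',B(s'))-\zeta(s',x))\big]+\zeta(s',x)(\mathbf EM_{s'}-1)=O(\tau^{3/4}).$$
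By (4), the function $H(r,\cdot,\Pi^\circ,\zeta;t)$ has modulus of continuity $C(|e|^{1/2}+|e|)$. Its image under $\partial_xS_{r-s}$ is therefore $O((r-s)^{-1/4})$. Subtracting (3) gives (A.1).

We also need to compare $Q$ and $S$ where both are small. For $0\le\chi\le1$ and $k>1$, Hölder's inequality and (6) give
$$
C_k^{-1}(S_\tau\chi)^k\le Q_{s,s+\tau}\chi\le C_k(S_\tau\chi)^{1/k}.\tag{A.3}
$$
Suppose moreover that $\chi\in C_c(\mathbb R)$ is not zero. Letting $\tau\downarrow0$ and then $k\downarrow1$ in (A.3), we obtain
$$
\tau\log Q_{s,s+\tau}\chi(y)\longrightarrow-\tfrac12\operatorname{dist}(y,\operatorname{supp}\chi)^2.\tag{A.4}
$$
The convergence is locally uniform in $y$, and uniform in $s$ and in the policy.

### A.2. Moving and storing profiles

Call nonnegative continuous functions $\varphi_1,\dots,\varphi_n$ *ordered* if they are supported in disjoint compact intervals $I_1<\dots<I_n$.

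**Lemma 5.** *Suppose a programme carries $(\omega_1,\dots,\omega_n)$ at time $s\in\,]0,T[$. Let $\varphi_1,\dots,\varphi_n$ be ordered, and let $\varepsilon>0$. The programme can be continued to a positive time $s'\in\,]s-\varepsilon,s[$ so that*
$$\Big\|w(s')-\sum_j\varphi_j\,\omega_j\Big\|\le\varepsilon .$$

*Proof.* After rescaling the $\varphi_j$, we may assume that $w(s,x_j)=\omega_j$. Put $\pi_j(y):=\lambda_j-\frac12(y-x_j)^2$. Each difference $\pi_{j+1}-\pi_j$ is affine and increasing. Choose the constants $\lambda_j$ so that it vanishes between $I_j$ and $I_{j+1}$. After adding a common constant, we have
$$\pi_j>0\quad\text{and}\quad\pi_j>\pi_i\ \ (i\ne j)\qquad\text{on }I_j .$$

Fix $\eta>0$. Choose $\chi_j\in C_c(\mathbb R)$ with $0\le\chi_j\le1$ and $\chi_j(x_j)=1$. Take their supports so small that $\|w(s,x)-\omega_j\|\le\eta$ on $\operatorname{supp}\chi_j$, and that the strict inequalities above survive when each $|y-x_i|$ is replaced by $\operatorname{dist}(y,\operatorname{supp}\chi_i)$.

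At time $s$ apply the multiplier $1+\sum_je^{\lambda_j/\tau}\chi_j$. Set $s'=s-\tau$ and $G_j:=e^{\lambda_j/\tau}Q_{s',s}\chi_j$, which is positive and continuous. By (A.2),
$$\Big\|w(s'+,y)-\sum_jG_j(y)\,\omega_j\Big\|\le\eta\sum_jG_j(y)+C',$$
where $C'$ does not depend on $\tau$. By (A.4), $G_j\to\infty$ and $G_i/G_j\to0$ for $i\ne j$, uniformly on $I_j$, as $\tau\downarrow0$. So for small $\tau$,
$$\|w(s'+,y)/G_j(y)-\omega_j\|\le2\eta\qquad(y\in I_j).$$

At time $s'$ apply the multiplier $\eta'+\sum_j\varphi_j/G_j$, with $\eta'>0$. The resulting error is at most $2\eta\max_j\|\varphi_j\|+\eta'\|w(s'+)\|$. It suffices to choose $\eta$, then $\tau$, then $\eta'$ small. ∎

**Lemma 6.** *Suppose a programme carries $(\omega_1,\dots,\omega_n)$ at time $s\in\,]0,T[$. Let $\mathcal J$ be a possibly empty set of consecutive indices, let $(\varphi_j)_{j\in\mathcal J}$ be ordered, and let $R,\varepsilon>0$. The programme can be continued to a positive time $s'\in\,]s-\varepsilon,s[$ so that the following hold at every $r\le s'$, as long as no further impulse is applied.*

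(i) *For $|x|\le R$,*
$$\Big\|Q_{r,s'}w(s')(x)-\sum_{j\in\mathcal J}Q_{r,s'}\varphi_j(x)\,\omega_j\Big\|\le\varepsilon .$$

(ii) *Profiles within $\varepsilon$ of the $\omega_j$, $j\notin\mathcal J$, are carried in their original order. Those preceding $\mathcal J$ are carried to the left of $-R$, and the others to the right of $R$.*

*Proof.* Fix $\chi\in C_c(\mathbb R)$ with $0\le\chi\le1$ and $\chi(0)=1$. By (A.3), there is $c_1>0$ with $Q_{r,s'}[\chi(\cdot-y)](y)\ge c_1$. Also, for $\psi\in C_c(\mathbb R)$, we have $Q_{r,s'}[\psi(\cdot-y)](x)\to0$ as $|x-y|\to\infty$. Both facts are uniform in the times and in the policy.

Apply Lemma 5, with a small tolerance, to the given functions together with $\varphi_j:=N\chi(\cdot-y_j)$ for $j\notin\mathcal J$. Here the points $y_j$ are placed in order on the appropriate sides. For fixed $N$, take them far from each other, from $[-R,R]$, and from the given supports. Then (i) holds, and (A.2) gives
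$$\big\|w(r,y_j)-Q_{r,s'}\varphi_j(y_j)\,\omega_j\big\|\le C+1 .$$
Since $Q_{r,s'}\varphi_j(y_j)\ge Nc_1$, choosing $N\ge(C+1)/(c_1\varepsilon)$ gives (ii). ∎

### A.3. Creating changes of sign

The next lemma uses the integral term in (A.1). A narrow bump in the wedge gives the policy a steep slope at $x_0$, and the position of the bump determines the sign of that slope. This changes the wedge of the earlier selves, who disagree with the action taken, while hardly affecting that of the current self.

**Lemma 7.** *Suppose a programme carries, at time $s_1\in\,]0,T[$, a profile $\omega^0$ with $\omega^0(s_1)\ne0$. Suppose also that $u_1:=\Pi^\circ(s_1,x_0)$ is interior to $U$, and set*
$$a(t):=H_u(s_1,x_0,u_1,\zeta(s_1,x_0;t);t).$$
*For all $n\geq1$ and $\varepsilon>0$, the programme can be continued to a positive time in $]s_1-\varepsilon,s_1[$ at which it carries a list $(\omega_1,\dots,\omega_n)$ with $\|\omega_j-(-1)^ja\|\le\varepsilon$.*

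*Proof.* Since $u_1$ is interior, $a(s_1)=0$ and $k_0:=\mathcal U_p(s_1,x_0,\zeta(s_1,x_0;s_1))\ne0$. Normalize $\omega^0$ so that $\varsigma:=\omega^0(s_1)\in\{-1,1\}$, and put
$$L:=(\|\omega^0\|+1)/\varepsilon,\qquad \bar K:=\|\omega^0\|+L\|a\|+1 .$$
Choose nonnegative $\varphi^\pm\in C_c(\mathbb R)$ with
$$S_1\varphi^\pm(0)=1,\qquad-k_0\varsigma\,(S_1\varphi^\pm)'(0)=\pm1 .$$
This is possible because $(S_1\varphi)'(0)/S_1\varphi(0)$ is the mean of the density proportional to $\varphi(y)e^{-y^2/2}$, which can be any real number.

Let $\eta\in\,]0,1[$, to be fixed at the end. For $(r,y)$ near $(s_1,x_0)$ and small $\bar w=\bar w(r,y)$, set $p_\lambda=\zeta(r,y;r)+\lambda\bar w$. Then
$$F(r,y;t)=\bar w\int_0^1\mathcal U_p(r,y,p_\lambda)\,H_u\big(r,y,\mathcal U(r,y,p_\lambda),\zeta(r,y;t);t\big)\,d\lambda .$$
By (4), there is thus a positive $\delta<\min(1,\varepsilon,s_1)$, independent of the continuation, such that for $r\in[s_1-\delta,s_1]$,
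$$
|\omega^0(r)-\varsigma|+L|a(r)|\le\eta,\tag{A.5}
$$
$$
\|F(r,y)-k_0\bar w(r,y)\,a\|\le\eta\,|\bar w(r,y)|\quad\text{if }|y-x_0|\le\delta\text{ and }|\bar w(r,y)|\le\delta.\tag{A.6}
$$
Finally choose $\alpha>0$ with $\alpha\bar K\|\varphi^\pm\|\le\delta/2$.

*One stroke.* Let $\tau>0$ be small. Suppose a list is carried at a time $s\in[s_1-\delta+2\tau,s_1]$, and its $j$-th member satisfies
$$\|\omega_j\|\le\bar K,\qquad|\omega_j-\varsigma|\le\beta\le2\ \text{ on }[s_1-\delta,s_1].$$
Put $\varphi_\tau(x):=\varphi^\pm((x-x_0)/\sqrt\tau)$. Apply Lemma 6 with $\mathcal J=\{j\}$, $\varphi_j=\alpha\varphi_\tau$, $R=|x_0|+1$ and tolerance $\tau$. Then apply no impulse down to time $s'-\tau$.

For $r\in[s'-\tau,s']$ and $|y-x_0|\le\delta$, property (i), (A.2) and (7) give
$$\bar w(r,y)=\alpha\,\omega_j(r)\,S_{s'-r}\varphi_\tau(y)+O(\sqrt\tau).$$
For small $\tau$ this is at most $\delta$ in modulus, so (A.6) yields
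$$\big\|F(r,y)-\alpha k_0\varsigma\,S_{s'-r}\varphi_\tau(y)\,a\big\|\le C_1\big(\alpha(\beta+\eta)+\sqrt\tau\big).$$
Here $C_1$ depends only on the data and on $k_0$, $a$, $\varphi^\pm$. For $|y-x_0|>\delta$ the same difference is bounded, and this region contributes $o(\tau)$ to the integral in (A.1) at $x_0$.

By the semigroup property,
$$\int_{s'-\tau}^{s'}\partial_xS_{r-s'+\tau}S_{s'-r}\varphi_\tau(x_0)\,dr=\tau\,\partial_xS_\tau\varphi_\tau(x_0)=\sqrt\tau\,(S_1\varphi^\pm)'(0).$$
Set $\varkappa:=Q_{s'-\tau,s'}\varphi_\tau(x_0)$, so that $|\varkappa-1|\le C\|\varphi^\pm\|\sqrt\tau$ by (7). Then (A.1) and (i) give
$$\big\|w(s'-\tau,x_0)-\alpha\varkappa\,\omega_j\mp\alpha\sqrt\tau\,a\big\|\le2C_1\alpha\sqrt\tau(\beta+\eta)+o(\sqrt\tau).$$
The last term is uniform over all lists and times allowed above.

Divide by $\alpha\varkappa$. For all $\tau$ below a threshold that may depend on $\eta,\delta,\alpha$, the programme now carries at $x_0$ a profile $\tilde\omega_j$ with
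$$
\|\tilde\omega_j-\omega_j\mp\sqrt\tau\,a\|\le C_2\sqrt\tau\,(\beta+\eta).\tag{A.7}
$$
The constant $C_2:=4C_1+1$ does not depend on $\eta,\delta,\alpha,\tau$. By (ii), the other profiles keep their places in the list and change by at most $\tau$, which we may assume is below $\eta\sqrt\tau$. The stroke lasts less than $2\tau$.

*Iteration.* By continuity in $x$, the programme carries at time $s_1$ a list of $n$ profiles, each within $\eta$ of $\omega^0$. Let $N$ be large and $\tau=(L/N)^2$. Perform $N$ strokes on each index $j$, with the sign $(-1)^j$. Their total duration is less than $2nL^2/N$, which is below $\delta$ for large $N$.

After $i$ strokes, let $e_i$ be the largest distance, over $j$, between the $j$-th profile and $\omega^0+(-1)^jN_j\sqrt\tau\,a$. Here $N_j\le N$ counts the strokes already made on $j$. As long as $e_i\le1$, (A.5) allows the next stroke with $\beta=e_i+\eta$, and (A.7) gives
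$$e_{i+1}+2\eta\le(1+C_2\sqrt\tau)(e_i+2\eta).$$
Hence $e_i\le3\eta\,e^{C_2nL}$ for $i\le nN$. The choice $\eta=\frac13e^{-C_2nL}$ closes the induction.

At the end, the $j$-th profile divided by $L$ is within $(\|\omega^0\|+1)/L=\varepsilon$ of $(-1)^ja$. ∎

### A.4. End of the proof

Let $\varepsilon\in\,]0,1[$. We obtain an error $O(\varepsilon)$, where the constants may now also depend on $\Pi_*$ and $R$. Choose $\nu\in\,]0,1[$ such that the set $\{t\le s_0:|D(s_0,x_0;t)|<3\nu\}$ has measure less than $\varepsilon$.

*Step 1: reaching the hypotheses of Lemma 7.* Consider the programme with the constant multiplier $\frac12$ at the times $iT/k$, $0<i<k$, and mark its objects by $k$. We have $w^k(T)=0$, and for large $k$ the propagator over one step has norm at most $\frac32$. So (A.2) gives $\|w^k\|\le Ck^{-1/2}$. By (5) and Gronwall's lemma, $\Pi^k\to\Pi^c$ and $\zeta^k\to\zeta^c$ uniformly.

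Choose a positive $s_1\in\,]s_0-\varepsilon,s_0[$ with $D(s_0,x_0;s_1)\ne0$. It can be taken arbitrarily close to $s_0$. We claim that, for large $k$, the function $w^k(\cdot,\cdot\,;s_1)$ does not vanish identically on $[s_1,s_0]\times\mathbb R$.

Otherwise, along a subsequence, $\zeta^k(\cdot\,;s_1)=\theta^k(\cdot\,;s_1)$ on this strip. The impulses in $[s_1,s_0[$ do not affect this function, so it satisfies (15) with $s'=s_0$. By (6), the limit $\zeta^c(\cdot\,;s_1)$ satisfies (15) for the policy $\Pi^c$. Comparison with (14) shows that $\Pi^c_x\,D(\cdot\,;s_1)=0$ a.e. on the strip.

Now $D(\cdot\,;s_1)\neq0$ near $(s_0,x_0)$. So $\Pi^c(s,\cdot)$ is constant on a fixed neighbourhood of $x_0$, for a.e. $s<s_0$ close to $s_0$. By continuity this also holds for $s=s_0$, contradicting $\Pi^c_x(s_0,x_0)\ne0$.

Thus at some time $s\in[s_1,s_0]$ the programme carries a profile that does not vanish at $t=s_1$. Delete all impulses before $s$. If $s>s_1$, use Lemma 6 with $\mathcal J=\emptyset$ and a small tolerance to carry such a profile at time $s_1$. By (4),
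$$\|\zeta(s_1)-\zeta^c(s_0)\|\le C(s_0-s_1)^{1/4}+\|\zeta^k-\zeta^c\| .$$
Take $s_1$ close to $s_0$, and then $k$ large. Since $\Pi^c(s_0,x_0)$ is interior, the hypotheses of Lemma 7 hold, and we can ensure $\|a-D(s_0,x_0)\|\le\nu$. In particular, $|a|\ge2\nu$ on $[0,s_1]$ outside a set of measure less than $\varepsilon$.

*Step 2: the desired wedge.* Put
$$p_*(s,x):=-\frac{\ell_u(s,x,\Pi_*(s,x);s)}{b_u(s,x)},$$
so that $\mathcal U(s,x,p_*(s,x))=\Pi_*(s,x)$. Fix $\chi\in C_c(\mathbb R)$ equal to $1$ on $[-R,R]$, and let
$$\psi(s,x):=\chi(x)\,[p_*(s,x)-\zeta(s,x;s)].$$
This function depends on the programme. By Lemma 1, however, its bound and its modulus of continuity do not.

There is therefore an integer $n_0$, independent of $s$ and of the programme, such that
$$
\Big\|\psi(s)-\sum_i\varsigma_i\psi_i\Big\|\le\varepsilon\tag{A.8}
$$
for some ordered family of at most $n_0$ functions $\psi_i$ and some signs $\varsigma_i$. To see this, interpolate $\psi(s)$ linearly on a fixed grid with error at most $\varepsilon/2$, and compose with $y\mapsto\operatorname{sgn}(y)(|y|-\varepsilon/2)^+$. Each component of the set where the interpolant is nonzero gives one $\psi_i$.

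Divide $[0,s_1]$ into $N$ intervals of length $\tau\le\varepsilon^2$. Take $\tau$ so small that $a$ oscillates by at most $\varepsilon\nu$ on each of them and that, for every programme,
$$
\|\psi(s)-\psi(r)\|\le\varepsilon,\qquad\|S_\rho\psi(s)-\psi(s)\|\le\varepsilon\qquad(|s-r|\le\tau,\ \rho\le\tau).\tag{A.9}
$$
Call an interval *good* if it is not the one ending at $s_1$ and if $|a|\ge\nu$ on it. The other intervals have total length at most $\varepsilon+\tau$.

*Step 3: following the target.* Set $\eta:=\min\{\tau/2,\ \varepsilon\nu/(N+1)\}$. Apply Lemma 7 with $n=2n_0N$ and tolerance $\eta$. Then go backwards through the $N$ intervals, using Lemma 6 once on each, with tolerance $\eta$. The stored profiles always remain within $\varepsilon\nu$ of the alternating list $-a,a,-a,\dots$

On an interval that is not good, take $\mathcal J=\emptyset$, so that the whole list is stored.

At the right endpoint $s$ of a good interval, $\psi(s)$ is already determined. Take a decomposition (A.8). From the first $2n_0$ stored profiles select a sublist $(\omega_i)$ with
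$$\|\omega_i-\varsigma_i\operatorname{sgn}(a(s))\,a\|\le\varepsilon\nu,$$
and discard the others among these $2n_0$. Apply Lemma 6 with this sublist as $\mathcal J$ and with $\varphi_i=\psi_i/|a(s)|$. The remaining profiles are stored, and there are enough of them for all subsequent intervals.

For $r\in[s-\tau,s']$ we have $\big|\omega_i(r)/|a(s)|-\varsigma_i\big|\le2\varepsilon$. So, for $r\in\,]s-\tau,s']$ and $|x|\le R$, property (i) together with (A.2), (A.8), (7) and (A.9) gives
$$
\bar w(r,x)=\sum_i\varsigma_iQ_{r,s'}\psi_i(x)+O(\varepsilon)=Q_{r,s'}\psi(s)(x)+O(\varepsilon)=\psi(r,x)+O(\varepsilon).
$$
Thus $\theta(r,x;r)=p_*(r,x)+O(\varepsilon)$, and therefore $\Pi(r,x)=\Pi_*(r,x)+O(\varepsilon)$.

The times in $[0,s_0]$ not covered by this estimate have measure at most
$$(s_0-s_1)+\varepsilon+\tau+N\eta\le4\varepsilon .$$
Since $U$ is bounded, $\int_0^{s_0}\int_{-R}^R|\Pi-\Pi_*|\,dx\,ds=O(\varepsilon)$. This proves Lemma 4. ∎
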